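# A Universal Low-Distortion Limit for Multiple Descriptions of Nontrivial Finite Sources, and the Absence of a Finite Formula for L ≥ 120

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L$-channel multiple descriptions (MD) problem for a memoryless source, with finite source and reconstruction alphabets and one finite-valued distortion measure used by all decoders. Call the source trivial if one reconstruction letter is optimal for every source letter. Suppose that one description is an optimal base layer and the others refine it. We show that, to first order near the minimum distortion, all nontrivial sources then have the same region. This limit is a lossless problem in which each family of decoders shares one message. Two consequences hold for every nontrivial source, including the binary symmetric source under Hamming distortion. For $L\ge4$, the combinatorial message sharing region of Viswanatha, Akyol and Rose (without binning) is incomplete, whatever its auxiliary alphabets. For $L\ge120$, the complete region has no single-letter or finite-letter characterization with bounded auxiliary alphabets. Indeed, it is not definable in the real exponential field.

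## I. Introduction

In the MD problem, an encoder represents a source by $L$ descriptions, and every subset of them must yield a reconstruction of prescribed quality. The central goal has been a single-letter formula for the rate-distortion region.

Progress has come from ever larger achievable regions. El Gamal and Cover [2] treated two descriptions, Zhang and Berger [3] added a common codeword, and Venkataramani, Kramer and Goyal [4] extended their scheme to any $L$. Viswanatha, Akyol and Rose [1], [5] gave each subset of descriptions its own common codeword. They showed that this combinatorial message sharing (CMS) strictly helps for the binary symmetric source, and asked when it achieves the complete region. Shirani and Pradhan [6] improved on CMS in examples, using a codebook for each family of decoders and using linear codes. Brolin, Chen and Liu [7] recently found a ternary example in which the Zhang–Berger region is not tight. These separations concern particular schemes and particular sources. They leave open whether some better formula is exact for a source as simple as a fair coin.

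We show that, with enough descriptions, no finite formula is exact for any nontrivial source. Our results assume finite alphabets and a finite-valued distortion measure common to all decoders.

- Theorem 1 determines the first-order region for refining an optimal low-distortion base layer. It is the same for all nontrivial sources.
- Theorem 2 answers the question of [1] for $L\ge4$: the CMS region stated there is incomplete for every nontrivial source.
- Theorem 3 shows that for $L\ge120$, only trivial sources admit a finite-letter formula with bounded auxiliary alphabets.

Several earlier ideas enter the proofs. Tian, Mohajer and Diggavi [8], [9] approximated Gaussian MD regions by lossless problems with nested messages. In our limit the messages are not nested, and the encoder chooses which decoders share them. We control this choice with constraints of no excess rate, the device used in [1] to exclude a common codeword. The encoding of entropy functions in coding problems goes back to Chan and Grant [10].

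The closed entropy cone is not polyhedral [11] and, by a result of Takahashi, not semialgebraic [12]. It is shown in [13] that one fixed cone can even define the integers. Our Lemma 4 is an explicit 14-variable instance of this phenomenon, proved here to obtain a concrete $L$. Its inequalities have the shape of those in [11], and its examples use a pair of matrices, as in [14]. Definability has also been used to exclude exact capacity expressions in [21].

Section II gives definitions and the prior results we need. Sections III–V prove the three theorems.

## II. Formal Definitions and Prior Results

Logarithms are natural. The source $X^n$ is iid with pmf $p$ on a finite set $\mathcal X$, and $p_0=\min_xp(x)>0$. Descriptions are indexed by $\mathcal L=\{0,\dots,L-1\}$. Description $J_l$ is a function of $X^n$ with at most $e^{nR_l}$ values. For each nonempty $\mathcal S\subseteq\mathcal L$, a decoder maps $J_{\mathcal S}=(J_l)_{l\in\mathcal S}$ to a sequence over a finite set $\hat{\mathcal X}$. Its expected average distortion under $d:\mathcal X\times\hat{\mathcal X}\to\mathbb R$ must be at most $D_{\mathcal S}$. The closure of the set of such tuples $(R_l,D_{\mathcal S})$ is $\mathcal{RD}_L$.

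Subtracting $\min_yd(x,y)$ from $d(x,y)$ only translates the region, so we assume $\min_yd(x,y)=0$ for all $x$. The source is *trivial* if some $y$ has $d(x,y)=0$ for all $x$. In that case $\mathcal{RD}_L$ is the nonnegative orthant.

Otherwise, Shannon's function $R(D)$ is convex, continuous, and strictly decreasing on $[0,D_{\max}]$, where $D_{\max}=\min_yEd(X,y)>0$. For $0<D<D_{\max}$ put
$$\Delta=\Delta(D)=R(0)-R(D).$$
Let $d_{\max}$ be the largest entry of $d$, and $\gamma$ the least positive difference between two entries.

### A. The CMS region

The region $\mathcal{RD}_{CMS}$ of [1] uses shared variables $V_{\mathcal K}$ ($|\mathcal K|\ge2$) and variables $U_{\mathcal K}$ ($\mathcal K\neq\emptyset$) on arbitrary finite alphabets. Write $V$ for all the shared variables, and $V^{\mathcal S}$ for those whose index meets $\mathcal S$. Write $U_{\subseteq\mathcal S}$ and $U_{\subset\mathcal S}$ for the variables indexed by the subsets and proper subsets of $\mathcal S$.

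Decoder $\mathcal S$ outputs a function of $(V^{\mathcal S},U_{\subseteq\mathcal S})$. The rates satisfy $R_l\ge R'_l+\sum_{\mathcal K\ni l}R''_{\mathcal K}$, where
$$\sum_{\mathcal K\in\mathcal Q}R''_{\mathcal K}\ge\sum_{\mathcal K\in\mathcal Q}H\big(V_{\mathcal K}\mid (V_{\mathcal K'})_{\mathcal K'\supsetneq\mathcal K}\big)-H\big((V_{\mathcal K})_{\mathcal K\in\mathcal Q}\mid X,(V_{\mathcal K'})_{|\mathcal K'|>w}\big)\tag{1}$$
for every family $\mathcal Q$ of sets of the same size $w\ge2$, and
$$\sum_{l\in\mathcal S}R'_l\ge\sum_{\emptyset\ne\mathcal K\subseteq\mathcal S}H(U_{\mathcal K}\mid U_{\subset\mathcal K},V^{\mathcal K})-H(U_{\subseteq\mathcal S}\mid V,X)\tag{2}$$
for every $\mathcal S$. The region is the closure of the resulting tuples.

All $R'_l$ and $R''_{\mathcal K}$ are nonnegative. Applying (1), for each $w$, to the sets meeting $\mathcal S$ and using the chain rule gives $\sum_{\mathcal K\cap\mathcal S\ne\emptyset}R''_{\mathcal K}\ge I(X;V^{\mathcal S})$. Likewise, the right side of (2) is at least $I(X;U_{\subseteq\mathcal S}|V^{\mathcal S})$. Hence
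$$\sum_{l\in\mathcal S}R_l\ge I(X;V^{\mathcal S},U_{\subseteq\mathcal S})+\sum_{|\mathcal K\cap\mathcal S|\ge2}R''_{\mathcal K},\qquad\sum_{\mathcal K}R''_{\mathcal K}\ge I(X;V).\tag{3}$$

### B. Optimal test channels

Let $-s<0$ be the slope of a supporting line of $R$ at $D$. By rate-distortion duality [16, Sec. 9.4], there is a positive function $\lambda$ with $E\log\lambda(X)=R(D)+sD$ such that
$$q(x|y)=p(x)\lambda(x)e^{-sd(x,y)}\quad\text{satisfies}\quad\sum_xq(x|y)\le1\text{ for all }y.$$

Call $(X,Y)$ an *optimal pair* if $X\sim p$, $Ed(X,Y)\le D$ and $I(X;Y)\le R(D)$. Every pair with $X\sim p$ satisfies
$$I(X;Y)+sEd(X,Y)-R(D)-sD=E\log\frac{P(X|Y)}{q(X|Y)}\ge0.$$
So an optimal pair has $Ed(X,Y)=D$, $I(X;Y)=R(D)$, and $P(\cdot|y)=q(\cdot|y)$ whenever $P(y)>0$.

Averaging the last identity over $y$ gives $\lambda\ge1$. Since each $x$ has a letter of zero distortion, $p(x)\lambda(x)\le1$. Thus
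$$p_0e^{-sd(x,y)}\le q(x|y)\le e^{-sd(x,y)}.\tag{4}$$
For a nontrivial source, each $y$ has some $x$ with $d(x,y)\ge\gamma$. Then (4) gives $D\ge\gamma p_0e^{-sd_{\max}}$, so $s\to\infty$ as $D\to0$.

### C. Almost entropic functions

A set function $h$ is *almost entropic* if it is a limit of joint entropy functions of finite random variables. These functions form a closed convex cone [17] and obey the Shannon inequalities. We write $h(A|B)$ and $h(A;B)$ for conditional entropy and mutual information. When these vanish we say, respectively, that $A$ is a function of $B$ or is independent of $B$. By convexity, $h(\cdot|B)$ is again almost entropic.

We use type classes as in [19]. Given finite random variables, let $\Omega$ be the type class of an $n$-type that tends to their law. Its projection $\Omega_A$ on a set $A$ of variables has size $e^{nH(A)+o(n)}$. For $A\subseteq A'$, all fibers of $\Omega_{A'}\to\Omega_A$ have the same size.

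### D. Finite formulas

A subset of $\mathbb R^k$ *has a finite formula* if it is first-order definable, with real constants, in $(\mathbb R,+,\times,<,\exp)$.

This covers every region given by finitely many inequalities in entropies and expected distortions, with unions or intersections over pmfs on bounded alphabets. Markov constraints, closures, convex hulls and any fixed number of source letters are allowed. The formula and the alphabet bounds may depend on the source and on $L$.

By Wilkie's theorem [20], *a subset of $\mathbb R$ with a finite formula is a finite union of points and intervals.*

## III. Proof of the Universal Limit

Let $L=M+1$, and let $S$ range over the nonempty subsets of $\{1,\dots,M\}$. Define $\mathcal B_M(D)$ as the set of $(\rho,a)\in[0,\infty)^M\times[0,1]^{2^M-1}$ for which some tuple in $\mathcal{RD}_{M+1}$ has
$$R_0=R(D),\quad D_{\{0\}}=D,\quad R_l=\rho_l\Delta\ \ (l\ge1),\quad D_{\{0\}\cup S}=(1-a_S)D.$$
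We call $\{0\}\cup S$ "decoder $S$". Its *demand* $a_S$ is the fraction of the base distortion that it must remove.

To define the limit, introduce a symbol $W_T$ for each family $T$ of decoders, and let $W$ denote all these symbols. Let $\mathcal C_M$ be the set of $(\rho,a)$, in the same range, for which some almost entropic $h$ on $W,J_1,\dots,J_M$ satisfies
$$h(W)=\sum_Th(W_T)=1,\quad h(J_l)\le\rho_l,\quad h(W_T|J_S)=0\ \ (S\in T),\quad\sum_{T\ni S}h(W_T)\ge a_S.\tag{5}$$
Thus the messages $W_T$ are independent, and each is recovered by all decoders in its family. The set $\mathcal C_M$ is closed, because $h$ is bounded when $\rho$ is. It does not depend on $p$ or $d$.

**Theorem 1.** *Let the source be nontrivial and $M\ge1$.*

*(i) There is a factor $\kappa(D)$, tending to $1$ as $D\to0$, such that $(\kappa(D)\rho,a)\in\mathcal B_M(D)$ for all $(\rho,a)\in\mathcal C_M$.*

*(ii) If $D_k\to0$, every limit of points of $\mathcal B_M(D_k)$ lies in $\mathcal C_M$.*

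*Consequently,*
$$\mathcal C_M=\bigcap_{\epsilon>0}\operatorname{cl}\bigcup_{D<\epsilon}\mathcal B_M(D).\tag{6}$$

For a fair coin under Hamming distortion, the base layer leaves about $nD$ errors. Locating one costs about $\log(1/D)$ nats, whereas listing the decoders that repair it costs only a bounded amount. The errors therefore split, at negligible cost, into messages shared by families of decoders. Two lemmas establish this for a general source.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $D\to0$. They depend only on $p$, $d$, $L$ and a bound on the normalized rates.

**The errors of the base layer.** For an optimal pair let $\mathsf E=\{d(X,Y)>0\}$, so that $P(\mathsf E)\le D/\gamma$. For any event $\mathsf A\subseteq\mathsf E$, which may involve further variables, put $\operatorname{cost}(\mathsf A)=E[d(X,Y)1_{\mathsf A}]$. Let $Z_{\mathsf A}$ equal $X$ on $\mathsf A$ and a blank elsewhere.

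**Lemma 1.** *We have $H(Z_{\mathsf A}|Y)\le s\operatorname{cost}(\mathsf A)+O(D)$, and*
$$sD\le\Delta\le H(Z_{\mathsf E}|Y)\le sD+O(D).$$

*Proof.* Let $e_y=P(\mathsf E|Y=y)$. By (4), $e_y\le1/2$ for small $D$. Bound $H(Z_{\mathsf A}|Y)$ by its cross entropy with the conditional law of $Z_{\mathsf E}$. By (4), this is at most
$$s\operatorname{cost}(\mathsf A)+P(\mathsf A)\log(1/p_0)-E\log(1-e_Y),$$
and the last two terms are $O(D)$.

The supporting line gives $sD\le\Delta$. Finally, $(Y,Z_{\mathsf E})$ permits reconstruction with zero distortion, so $R(0)\le R(D)+H(Z_{\mathsf E}|Y)$. ∎

In particular, $\Delta\sim sD$ and $D\log s=o(\Delta)$.

**The repairs made by a decoder.** For a second reconstruction $\hat X$, define the *flag*
$$\mathsf F=\{\text{some }x\in\mathcal X\text{ has }d(x,Y)=0<d(x,\hat X)\}.$$
This event is determined by $(Y,\hat X)$. Under Hamming distortion it is $\{\hat X\ne Y\}$.

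**Lemma 2.** *Let $(X,Y)$ be optimal, $Ed(X,\hat X)\le D$, and $I(X;\hat X|Y)=O(\Delta)$. Then:*

*(a) $P(\mathsf F)=O(sD)$.*

*(b) $\operatorname{cost}(\mathsf E\cap\mathsf F)\ge D-Ed(X,\hat X)-o(D)$.*

*(c) $H(Z_{\mathsf A}|Y,\hat X)=O(D\log s)$ for every $\mathsf A\subseteq\mathsf E\cap\mathsf F$.*

*Proof.* (a) Let $(Y,\hat X)=(y,y')$ be a flagged value with witness $x$. By (4), $P(x|y)\ge p_0$. If $P(x|y,y')\ge p_0/2$, the conditional distortion of $\hat X$ is at least $\gamma p_0/2$. Otherwise, by Pinsker's inequality, the divergence of $P_{X|y,y'}$ from $P_{X|y}$ is at least $p_0^2/2$. Therefore
$$P(\mathsf F)\le\frac{2D}{\gamma p_0}+\frac{2I(X;\hat X|Y)}{p_0^2}.$$

(b) The event $\mathsf I=\{d(X,\hat X)<d(X,Y)\}$ lies in $\mathsf E$ and has cost at least $D-Ed(X,\hat X)$. It suffices to show $P(\mathsf I\setminus\mathsf F)=o(D)$.

Let $(y,y')$ be unflagged, with $P(y)>0$. Then $q(\cdot|y')=q(\cdot|y)$ on the set $\{x:d(x,y)=0\}$, which has mass $1-e_y$. Since $\sum_xq(x|y')\le1$, every other $x$ has $q(x|y')\le e_y$. If $d(x,y')<d(x,y)$, it follows that
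$$q(x|y)\le e^{-s\gamma}q(x|y')\le e^{-s\gamma}e_y.$$
So $\mathsf I\setminus\mathsf F\subseteq\{q(X|Y)\le e^{-s\gamma}e_Y\}$. This event has probability at most $|\mathcal X|e^{-s\gamma}P(\mathsf E)=o(D)$.

(c) Condition only on $1_{\mathsf F}$. The binary entropy of $u$ is at most $u\log(e/u)$, so
$$H(Z_{\mathsf A}|1_{\mathsf F})\le P(\mathsf A)\log\big(1+e|\mathcal X|P(\mathsf F)/P(\mathsf A)\big).$$
The right side increases with $P(\mathsf A)$, which is at most $D/\gamma$. Now apply (a). ∎

**Proof of Theorem 1(i).** Let $h$ satisfy (5), and put $\pi_T=h(W_T)$. We first construct a zero-error code for the messages.

Choose finite random variables whose entropies are within $\delta$ of $h$, and take their type class $\Omega$ of large length $m$. Embed $\Omega_{W_T}$ in a cyclic group $\mathbb G_T$ of order $\lceil e^{m(\pi_T+2\delta)}\rceil$. Then $\Omega_W$ has density at least $e^{-Cm\delta}$ in $\mathbb G=\prod_T\mathbb G_T$, where $C$ depends only on $M$. By random selection and a union bound, $\lceil e^{Cm\delta}(1+\log|\mathbb G|)\rceil$ translates of $\Omega_W$ cover $\mathbb G$.

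Given a message tuple in $\mathbb G$, the encoder writes it as $w+t$, with $t$ one of these translations and $w\in\Omega_W$. It extends $w$ to a point $(w,j_1,\dots,j_M)\in\Omega$. Description $l$ carries:

- the index of $j_l$ in $\Omega_{J_l}$;
- the index of $t$;
- for every pair $S\in T$, the index of $w_T$ in the fiber of $\Omega_{W_TJ_S}$ over $j_S$.

Each such fiber has size at most $e^{2m\delta+o(m)}$. Description $l$ thus takes at most $m(\rho_l+C'\delta)$ nats, with $C'$ depending only on $M$. Decoder $S$ recovers message $T$ whenever $S\in T$.

Now fix an optimal pair and put $\kappa(D)=H(Z_{\mathsf E}|Y)/\Delta$, which tends to $1$ by Lemma 1. Divide $n$ source letters into blocks of lengths $\pi_Tn+O(1)$. Description $0$ quantizes each block by joint typicality at rate $R(D)+\delta$.

With probability tending to one, the sequence $Z_{\mathsf E}$ on block $T$ is then specified, given the codeword, by at most $\pi_Tn(\kappa\Delta+\delta)$ nats. Send these specifications as the messages above, with $m=\lceil n(\kappa\Delta+\delta)\rceil$. Decoder $S$ attains zero distortion on the blocks $T\ni S$, and uses the base reconstruction elsewhere. Let $n\to\infty$ and then $\delta\to0$. ∎

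**Proof of Theorem 1(ii).** Fix a small $D$ and $(\rho,a)\in\mathcal B_M(D)$. Take a sequence of codes approaching the corresponding tuple. Let $Y^n$ be the base reconstruction and $\hat X_S^n$ that of decoder $S$.

Along a subsequence, the joint law of the source and all reconstructions at a uniformly random time converges. Call the limit $(X,Y,(\hat X_S))$. The usual single-letter converse shows that $(X,Y)$ is optimal and that $I(X;\hat X_S|Y)\le\sum_{l\in S}\rho_l\Delta$. So both lemmas apply.

Let $\mathsf F_S$ be the flag of decoder $S$. Partition $\mathsf E$ into the events $\mathsf A_T$ on which the family of flagged decoders is exactly $T$. Put $\pi_T=\operatorname{cost}(\mathsf A_T)/D$. Then $\sum_T\pi_T=1$, and Lemma 2(b) gives $\sum_{T\ni S}\pi_T\ge a_S-o(1)$.

In each code, let $W_T$ be the sequence obtained by forming $Z_{\mathsf A_T}$ letter by letter. Along a further subsequence, $H(\cdot|J_0)/(n\Delta)$ converges to an almost entropic $h$ on $W,J_1,\dots,J_M$. Clearly $h(J_l)\le\rho_l$. Subadditivity over time and the two lemmas give
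$$h(W_T)\le\frac{H(Z_{\mathsf A_T}|Y)}{\Delta}\le\pi_T+o(1),\qquad h(W_T|J_S)\le\frac{H(Z_{\mathsf A_T}|Y,\hat X_S)}{\Delta}=o(1)\quad(S\in T).$$

Moreover, $W$ determines $Z_{\mathsf E}^n$, and $H(Z_{\mathsf E}^n|J_0)=H(X^n|J_0)-H(X^n|Z_{\mathsf E}^n,J_0)$. Hence
$$\Delta\,h(W)\ge H(X)-R(D)-H(X|Z_{\mathsf E},Y)=H(Z_{\mathsf E}|Y)\ge\Delta.$$

Finally, let $D=D_k\to0$ and pass to a subsequence on which $h$ and $\pi$ converge. In the limit,
$$1\le h(W)\le\sum_Th(W_T)\le\sum_T\pi_T=1.$$
Thus $h(W_T)=\pi_T$ for every $T$, and (5) holds. ∎

## IV. Proof of Incompleteness of CMS

**Theorem 2.** *For every nontrivial source and every $L\ge4$, some point of $\mathcal{RD}_L$ lies outside $\mathcal{RD}_{CMS}$.*

*Proof.* Send two independent bits and their sum as descriptions $1,2,3$. After normalization, this shows that $\mathcal C_3$ contains the point
$$\rho=(\tfrac12,\tfrac12,\tfrac12),\qquad a_1=\tfrac12,\qquad a_{12}=a_{13}=a_{23}=1,$$
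with all other demands zero. By Theorem 1(i), $\mathcal{RD}_L$ contains the tuple with
$$R_0=R(D),\quad R_1=R_2=R_3=\kappa\Delta/2,\quad D_0=D,\quad D_{01}=D/2,\quad D_{012}=D_{013}=D_{023}=0.$$
Here all other rates are $0$ and all other distortions are $d_{\max}$. Suppose that this tuple lies in $\mathcal{RD}_{CMS}$ for arbitrarily small $D$.

**Choice of variables.** Fix such a $D$. Take CMS variables that attain the tuple within $\eta$, and define $Y$, $\hat X_S$, $\mathsf E$ and $\mathsf F_S$ as before. Set

- $\nu=2$ on $\mathsf F_1\cap\mathsf F_{23}$;
- $\nu=3/2$ on the rest of $\mathsf F_{12}\cap\mathsf F_{13}\cap\mathsf F_{23}$;
- $\nu=0$ elsewhere.

As $\eta\to0$, the joint law of the source and the reconstructions converges along a subsequence. By (3), Lemma 2 applies to the limit. Part (b) then gives $E[\nu\,d(X,Y)]\ge(7/4-o(1))D$ for the limit law.

Using (4) and lower semicontinuity, we can therefore fix CMS variables, with $\eta\le D$ and $R(\eta)\ge R(0)-D$, such that
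$$E\Big[1_{\mathsf E}\,\nu\log\frac1{P(X|Y)}\Big]\ge\big(\tfrac74-o(1)\big)\Delta.\tag{7}$$
By continuity we may also require $P(\mathsf E)=O(D)$, $P(\mathsf F_S)=O(sD)$ for the four decoders $S\in\{1,12,13,23\}$, and $I(X;Y)\ge R(D)-D$.

**The shared variables are negligible.** Each triple $\{0,l,l'\}\subset\{0,1,2,3\}$ has total rate at most $R(0)+o(\Delta)$ and distortion at most $\eta$. By (3), $R''_{\mathcal K}=o(\Delta)$ whenever $\mathcal K$ has two elements in such a triple. Every other $\mathcal K$ contains a description of rate at most $\eta$. Hence $I(X;V)=o(\Delta)$.

Put $\Theta=(V,U_0)$, which determines $Y$. By (2), $R'_0\ge I(X;U_0|V)$. It follows that
$$I(X;\Theta|Y)=o(\Delta),\qquad I(X;U_0|V)=R(D)+o(\Delta).\tag{8}$$

Let $\mathbf U$ collect the $U_{\mathcal K}$ with $\mathcal K\subseteq\{0,1,2,3\}$ and $\mathcal K\ne\{0\}$. Define
$$\mu(\mathbf u|\theta)=\prod_{\mathcal K}P(u_{\mathcal K}|u_{\subset\mathcal K},\theta),\qquad\mathcal E=E\log\frac{P(\mathbf U|\Theta,X)}{\mu(\mathbf U|\Theta)},$$
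choosing conditional pmfs arbitrarily on null events. Apply (2) to $\{0,1,2,3\}$, adding $V$ to the conditioning of $U_0$ and $\Theta$ to that of the other $U_{\mathcal K}$. This gives $\sum_{l\le3}R_l\ge I(X;U_0|V)+\mathcal E$. By (8),
$$\mathcal E\le\big(\tfrac32+o(1)\big)\Delta.\tag{9}$$

**Flags under $\mu$.** Let $b(\theta)$ be the maximum of $D$ and the four numbers $\mu(\mathsf F_S|\theta)$. Divergence dominates squared Hellinger distance, so
$$\Big(\sqrt{P(\mathsf F_S)}-\sqrt{E\mu(\mathsf F_S|\Theta)}\Big)^2\le\mathcal E.$$
Thus $Eb(\Theta)=O(sD)$.

Under $\mu(\cdot|\theta)$, each pair $(U_S,U_{\{0\}\cup S})$ is generated, with fresh randomness, from the pairs indexed by proper subsets of $S$. So $\mathsf F_1$ and $\mathsf F_{23}$ are independent, and their intersection has probability at most $b^2$.

The pairs indexed by $1,2,3$ are independent. Given them, the flags $\mathsf F_{ij}$ are independent, with probabilities $f_{ij}$ that depend only on pairs $i$ and $j$. Two applications of Cauchy–Schwarz give
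$$E_\mu[f_{12}f_{13}f_{23}]\le\|f_{12}\|_2\|f_{13}\|_2\|f_{23}\|_2\le b^{3/2}.$$
Consequently $E_\mu[b^{-\nu}|\theta]\le3$. Apply the variational inequality for divergence to each value of $(\Theta,X)$ in $\mathsf E$, and use nonnegativity elsewhere. This yields
$$\mathcal E\ge E[1_{\mathsf E}\,\nu\log(1/b(\Theta))]-P(\mathsf E)\log3.\tag{10}$$

**Comparison with (7).** With $\ell=P(X|\Theta)/P(X|Y)$,
$$\log\frac1b\ge\log\frac1{P(X|Y)}-\log^+\ell-\log\Big(1+\frac b{P(X|\Theta)}\Big).$$
We have $\ell\log^+\ell\le(\ell\log\ell-\ell+1)+\ell$, and the bracket is nonnegative. Integrating over $\mathsf E$ against $P_\Theta P_{X|Y}$ gives
$$E[1_{\mathsf E}\log^+\ell]\le I(X;\Theta|Y)+P(\mathsf E)=o(\Delta).$$
By Jensen's inequality,
$$E\Big[1_{\mathsf E}\log\Big(1+\frac b{P(X|\Theta)}\Big)\Big]\le P(\mathsf E)\log\Big(1+\frac{|\mathcal X|Eb}{P(\mathsf E)}\Big)=O(D\log s).$$
Since $0\le\nu\le2$, (7) and (10) give $\mathcal E\ge(7/4-o(1))\Delta$. This contradicts (9) for small $D$. ∎

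## V. Proof That No Finite Formula Exists

A parity check repairs the failure just described. The next theorem shows that, for large $L$, no scheme described by a finite formula repairs all such failures.

**Theorem 3.** *Let $L\ge120$. Then $\mathcal{RD}_L$ has a finite formula if and only if the source is trivial. For every nontrivial source, the set of positive integers is first-order definable in $(\mathbb R,+,\times,<,\mathcal{RD}_L)$.*

We first embed entropy functions in $\mathcal C_M$, and then extract the integers from them.

**Embedding entropy functions.** Let $\mathcal F$ be a family of nonempty subsets of $[N]=\{1,\dots,N\}$, and let $M=N+3+2|\mathcal F|$. For $g\in[0,1]^{\mathcal F}$, define a point $\Phi(g)=(\rho,a)$ by the tables below.

Here $i\in[N]$, $I\in\mathcal F$, $j\in\{1,2\}$ and $C_I=(C_i)_{i\in I}$. All entries are in units of $1/(N+2)$, and unlisted demands are zero. The map $\Phi$ is affine.

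| Description | $A$ | $B_j$ | $C_i$ | $C'_I$ | $C''_I$ |
|---|---|---|---|---|---|
| Rate | $N$ | $1$ | $1$ | $N-\lvert I\rvert+g_I$ | $1-g_I$ |

| Decoder | $A$ | $B_j$ | $AB_1B_2$ | $C_IC'_I$ | $C_IC'_IC''_IB_j$ | $C_IC''_IAB_1$ |
|---|---|---|---|---|---|---|
| Demand | $N$ | $1$ | $N+2$ | $N$ | $N+2$ | $N+2$ |

**Lemma 3.** *(i) If $\Phi(g)\in\mathcal C_M$, then $g$ extends to an almost entropic function on $[N]$.*

*(ii) If $g$ extends to an almost entropic $f$ with $f([N])\le1$, then $\Phi(g)\in\mathcal C_M$.*

*Proof.* (i) Take $h$ as in (5), multiplied by $N+2$. Let $\mathcal W(S)$ be the set of messages $W_T$ with $S\in T$ and $h(W_T)>0$. We use two facts. If a decoder's demand equals its total rate, its descriptions are mutually independent. If $J_S$ and $J_{S'}$ are independent, then $\mathcal W(S)$ and $\mathcal W(S')$ are disjoint.

Decoder $AB_1B_2$ has no excess rate. So $\mathcal W(A)$, $\mathcal W(B_1)$ and $\mathcal W(B_2)$ partition the nonzero messages, and their entropies are exactly $N,1,1$. Since $h(A)\le N$, we get $h(A)=N$, and $A$ is a function of $\mathcal W(A)$.

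Decoder $C_IC'_IC''_IB_j$ also has no excess rate. Hence $\mathcal W(C_IC'_I)$ avoids both $\mathcal W(B_1)$ and $\mathcal W(B_2)$. Its entropy is at least $N$, so it equals $\mathcal W(A)$. Thus $A$ is a function of $C_IC'_I$, and
$$h(C_I|A)\le h(C_IC'_I)-h(A)\le g_I.$$
The last decoder gives $N+2\le N+h(C_I|A)+(1-g_I)+1$. Therefore $g_I=h(C_I|A)$, which proves (i).

(ii) First suppose that $g_I=H(\phi_I)/\log|\mathbb G|$. Here $\phi_1,\dots,\phi_N$ are functions of a uniform element of a finite cyclic group $\mathbb G$, and each $\phi_I=(\phi_i)_{i\in I}$ has fibers of equal size. Label the values of each $\phi_i$ by elements of $\mathbb G$.

Take three independent uniform messages $A=(A_1,\dots,A_N)\in\mathbb G^N$ and $B_1,B_2\in\mathbb G$, each also sent as a description. Evaluate the $\phi_i$ at $B_1+B_2$, and set
$$C_i=A_i+\phi_i,\qquad C'_I=((A_i)_{i\notin I},\phi_I).$$
Let $C''_I$ be the index of $B_1+B_2$ in its fiber under $\phi_I$.

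These descriptions have the listed rates, in units of $\log|\mathbb G|$. Decoder $C_IC'_I$ recovers $A$. The last two types of decoder recover $A$, $\phi_I$ and $B_1+B_2$, and hence all three messages. So $\Phi(g)\in\mathcal C_M$.

For general $f$, take variables whose entropies are within $\delta$ of $f$, and their type class $\Omega$ of length $n$. Map a cyclic group of order $|\Omega|\lceil e^n/|\Omega|\rceil$ evenly onto $\Omega$, and let the $\phi_i$ be the coordinate projections. The resulting vectors tend to $g$ as $n\to\infty$ and $\delta\to0$. Since $\mathcal C_M$ is closed, (ii) follows. ∎

When $\mathcal F$ contains all nonempty subsets, Lemma 3 identifies the almost entropic functions with $f([N])\le1$ with an affine section of $\mathcal C_M$. Yashfe [15] proved that recognizing almost entropic integer vectors is undecidable. Membership of rational points in $\mathcal C_M$, with $M$ part of the input, is therefore undecidable too.

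**A family of tight inequalities.** Consider 14 symbols $P_{ij},G_{ij},Q_{ij},K_i$, with $i,j\in\mathbb Z_2$. Put $\Sigma_i=(P_{ij},G_{ij},Q_{ij})_{j\in\mathbb Z_2}$. For real $v,u,c$, impose the following equations for all $i,j$:
$$h(K_{i+1};\Sigma_i)=0,\qquad h(G_{0j};P_{0,j+1})=0,\tag{11}$$
$$h(P_{i+1,j}|P_{ij},K_{i+1})=0,\qquad h(G_{i+1,j}|G_{ij},K_{i+1})=0,\tag{12}$$
$$h(Q_{ii}|P_{ii})=0,\qquad h(Q_{ii}|G_{ii})=0,\tag{13}$$
$$h(P_{i+1,i+1}|P_{ii},G_{ii},K_{i+1})=0,\tag{14}$$
$$h(P_{00})=v,\qquad h(Q_{0j})=u,\qquad h(Q_{ij}|Q_{i+1,j},K_{i+1})=c.\tag{15}$$
These contain 4 mutual informations, 18 conditional entropies and 3 entropies. They therefore involve at most $12+36+3=51$ subsets.

**Lemma 4.** *(i) Every almost entropic solution satisfies $v\ge ku-\binom k2c$ for all integers $k\ge1$.*

*(ii) For every integer $m\ge1$, there is an entropic solution with $(v,u,c)=(m(m+1)/2,\,m,\,1)\log2$.*

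*Proof.* (i) We iterate the copy construction of Zhang and Yeung [18]. Take random variables approximating $h$, and start a chain from $\Sigma_0$. For $t=0,\dots,k-1$, draw a new pair $(K_{t+1},\Sigma_{t+1})$ given $\Sigma_t$, using the original conditional law with indices reduced modulo 2.

Pass to a subsequential limit of the entropy functions of these chains, and again call it $h$. First indices now denote time, while second indices remain modulo 2. Each triple $(\Sigma_t,K_{t+1},\Sigma_{t+1})$ has its original entropies, so (11)–(15) hold at every step.

By the Markov property and (11), the variables $\Sigma_0,K_1,\dots,K_k$ are mutually independent. Write $K^t=(K_1,\dots,K_t)$ and $r_t=h(P_{tt}|K^t)$. By (13),
$$r_t=h(Q_{tt}|K^t)+h(P_{tt}|Q_{tt},K^t).$$

For the first term, apply (15) along $Q_{0t},Q_{1t},\dots,Q_{tt}$ to get
$$h(Q_{tt}|K^t)\ge h(Q_{0t}|K^t)-h(Q_{0t}|Q_{tt},K^t)\ge u-tc.$$

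For the second term, (12) and (13) show that $G_{tt}$ and $Q_{tt}$ are functions of $(G_{0t},K^t)$. Together with (14), this gives
$$h(P_{tt}|Q_{tt},K^t)\ge h(P_{tt}|G_{0t},K^{t+1})\ge h(P_{t+1,t+1}|G_{0t},K^{t+1})=r_{t+1}.$$
The equality holds because $P_{t+1,t+1}$ is a function of $(P_{0,t+1},K^{t+1})$, and this pair is independent of $G_{0t}$ by (11).

Thus $r_t-r_{t+1}\ge u-tc$. Sum over $0\le t<k$, using $r_0=v$ and $r_k\ge0$.

(ii) The ring $\mathbb F_2[\xi,\zeta]/(\xi,\zeta)^m$ has dimension $m(m+1)/2$. Let the four $P_{ij}$ be independent and uniform on it, and set
$$K_{i+1}=(P_{i+1,j}-\xi P_{ij})_{j\in\mathbb Z_2},\qquad G_{ij}=P_{ij}-\zeta P_{i,j+1},\qquad Q_{ij}=P_{ij}\bmod\zeta.$$
Equations (11), (13) and the first part of (12) are immediate. Writing $K_{i+1}=(k_0,k_1)$, the second part of (12) follows from
$$G_{i+1,j}=\xi G_{ij}+k_j-\zeta k_{j+1}.$$

Multiplication by $\xi$ and by $\zeta$ have the same kernel, the span of the monomials of degree $m-1$. So $P_{ii}-G_{ii}=\zeta P_{i,i+1}$ determines $\xi P_{i,i+1}$, which proves (14).

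Finally, $Q_{ij}$ is uniform on $\mathbb F_2[\xi]/(\xi^m)$ and independent of $K_{i+1}$. Given $K_{i+1}$, knowing $Q_{i+1,j}$ amounts to knowing $\xi Q_{ij}$. This leaves one bit of $Q_{ij}$ undetermined, which proves (15). ∎

**Proof of Theorem 3.** For a trivial source the region is an orthant. Let the source be nontrivial.

Choose a family $\mathcal F$ of 51 subsets of the 14 symbols that includes all those occurring in (11)–(15). Then $M=14+3+102=119$. Both $\mathcal{RD}_{120}$ and the epigraph of $R(\cdot)$ are coordinate projections of $\mathcal{RD}_L$. Hence the family $\mathcal B_{119}(D)$ is definable from $\mathcal{RD}_L$. By (6), so is $\mathcal C_{119}$.

The following set is therefore definable as well. Let $\mathcal N$ consist of the real $t\ge1$ for which there are $g\in[0,1]^{\mathcal F}$ and $c>0$ such that $\Phi(g)\in\mathcal C_{119}$ and $g$ satisfies (11)–(15) with
$$u=tc,\qquad v=t(t+1)c/2.$$

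Every positive integer lies in $\mathcal N$: divide the solution in Lemma 4(ii) by its total entropy and apply Lemma 3(ii).

Conversely, let $t\in\mathcal N$. Lemmas 3(i) and 4(i) give, for all integers $k\ge1$,
$$0\le v-ku+\binom k2c=\frac c2(t-k)(t-k+1).$$
If $t$ is not an integer, this fails for $k=\lceil t\rceil$.

So $\mathcal N=\{1,2,\dots\}$. A finite formula for $\mathcal{RD}_L$ would give one for $\mathcal N$, contradicting Wilkie's theorem. ∎

## VI. Conclusion

For finite alphabets and a common finite-valued distortion measure, refining an optimal low-distortion base layer is, to first order, the same problem for every nontrivial source. Sharing one message within each family of decoders is first-order optimal. Delivering those messages, however, is a problem that contains the closed entropy cones. As a result, for every such source, the CMS region of [1] is incomplete when $L\ge4$, and the complete region has no finite formula when $L\ge120$.

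Theorem 3 does not exclude characterizations with unbounded auxiliary alphabets, and Theorem 2 does not cover $L=3$ or schemes with binning. We have not optimized the number 120. The least $L$ for which the binary symmetric source has no finite formula remains to be determined.
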